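\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\mcU}{\mathcal{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Tight Guarantee for the Whole Trade-Off Curve of $k$-means++}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One run of $k$-means++, or of $D^\ell$ sampling in general, produces a curve of cost against number of centers, and $k$ is often chosen after looking at this curve. Bi-criteria guarantees in expectation concern a value of $k$ fixed beforehand. This paper asks how far the curve of one run strays from the optimal curve at its worst point, and determines the answer up to constant factors. If the first $k+\Delta$ centers are compared with the optimal $k$-clustering for all $k\le K$ at once, the worst ratio has order $K$ for $\Delta=0$ and order $K^{1/(\Delta+1)}$ for fixed $\Delta$. It reaches the fixed-$k$ order $\log K$ only when $\Delta$ is of order $\log K$. With $\lceil(1+\epsilon)k\rceil$ centers, the expected worst ratio over all $k$ is $\Theta(\epsilon^{-1/2})$, against $\Theta(\log(1/\epsilon))$ for fixed $k$. These results come from an analysis of the upper tail of the cost. The approximation ratio with $k+\Delta$ centers has exactly $\Delta+1$ bounded moments, and its worst-case upper quantiles are found up to constants for every $k$, $\Delta$ and failure probability.
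\end{abstract}

\section{Introduction}

The $k$-means++ algorithm \citep{AV07} picks cluster centers one at a time, each with probability proportional to its current cost. The rule never refers to $k$. A single run therefore yields a decreasing sequence of costs $\phi_1,\phi_2,\dots$, which serves as a cheap substitute for the sequence $\phi_1^*,\phi_2^*,\dots$ of optimal costs.

\citet{Wei16} proved that $\E[\phi_{\beta k}]=O(\phi_k^*)$ for each $k$ and each constant $\beta>1$. His motivation was model selection: $k$ is rarely known, so one would like the algorithm's trade-off curve to stay near the optimal curve along both axes. His theorem and its later refinements establish this for the \emph{mean} curve. A user, however, sees one random curve and picks $k$ afterwards. To cover every rule for picking $k$, the maximum over $k$ must be taken inside the expectation. This leads to the question studied here:
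\begin{quote}
How large is $\max_k \phi_{k+\Delta}/\phi_k^*$ in a single run, and how many extra centers make the whole curve as reliable as one of its points?
\end{quote}

The answer is given in Theorem~\ref{thm:curve} and Corollary~\ref{cor:beta} and is summarized in Table~\ref{tab}. The first few extra centers leave the order of the fixed-$k$ guarantee unchanged, but they change the order for the whole curve. One extra center, for example, reduces the worst ratio over $k\le K$ from $K$ to $\sqrt K$.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\hline
Centers used & Range of $k$ & $k$ fixed in advance & Worst $k$ in one run\\
\hline
$k$ & $k\le K$ & $\log K$ & $K$\\
$k+\Delta$, $\Delta\ge1$ constant & $k\le K$ & $\log K$ & $K^{1/(\Delta+1)}$\\
$k+\lceil\ln K\rceil$ & $k\le K$ & $\log K$ & $\log K$\\
$\lceil(1+\epsilon)k\rceil$ & all $k$ & $\log(1/\epsilon)$ & $\epsilon^{-1/2}$\\
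$\lceil(1+\epsilon)k\rceil+\lceil\ln(1/\epsilon)\rceil$ & all $k$ & $\log(1/\epsilon)$ & $\log(1/\epsilon)$\\
\hline
\end{tabular}
\caption{Order of the worst-case approximation ratio for large $K$ and small $\epsilon$. The last column is new. Its first entry holds with constant probability, and all other entries hold in expectation.}
\label{tab}
\end{table}

The reason is that each extra center adds one moment to the distribution of the cost (Theorems~\ref{thm:tail} and~\ref{thm:moment}). Among $k+\Delta+1$ samples, at least $\Delta+1$ fall in an optimal cluster that already contains a center. Each of these can be charged to the preceding sample from the same cluster. No sample is charged twice, so $\Delta+1$ first-moment bounds can be multiplied together.

Section~\ref{sec:rel} reviews related work and Section~\ref{sec:prelim} fixes notation. The results are stated and compared with earlier ones in Section~\ref{sec:results}, and proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists open questions.

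\subsection{Related Work}\label{sec:rel}

For fixed $k$, the expected cost is now well understood. \citet{AV07} showed that the ratio is $\Theta(\log k)$ with $k$ centers, and \citet{Red26} found its exact value for Euclidean $k$-means. With $k+\Delta$ centers, \citet{Wei16} obtained $O(1+k/\Delta)$, and \citet{MRS20} obtained the tight order $\log(k/\Delta)$ for $1\le\Delta\le k/2$. \citet{KN26} improved the constants and found the exact ratio for metric $k$-medians for all $k$ and $\Delta$.

Less is known about the distribution of the cost. \citet{BR13} showed that a logarithmic ratio can be typical. \citet{ADK09} obtained a constant ratio with constant probability from $O(k)$ centers by a martingale argument, and \citet{HT16} give a high-probability version of it. A union bound over estimates of this kind can give a constant factor for all $k$ at once when $\beta$ is a large constant. It does not give the sharp rates for small amounts of oversampling.

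The closest work on many values of $k$ is that of \citet{Roz26}. He showed that, on any dataset, most $k\in[K,2K)$ have ratio $O(1)$ with constant probability. The present paper concerns the worst $k$. Nested sequences of centers with a constant ratio for every $k$ can be built by other algorithms \citep{MP03,CKNY08}, so the lower bounds below are specific to $D^\ell$ sampling.

Several ingredients of the proofs have precedents. Counting samples that land in covered clusters, and representing the process by exponential clocks, follow \citet{MRS20}. Later samples from a covered cluster also play a role in \citet{Red26}. Multiplying by the normalizing constants of adaptive sampling is familiar from low-rank approximation \citep{DV06}, including analyses of randomly pivoted Cholesky. Grouping indices by the size of $\phi_k^*$, and controlling early steps through $\sum_i\phi_k^*/\phi_i^*$, both appear in \citet{Roz26}. A single block of our lower bound is a finite version of the equal-mass process of \citet{KN26}.

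\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Definition}

The data are points $x_1,\dots,x_n$, with repetitions allowed, in a space with metric $D$. An exponent $\ell\ge1$ is fixed. Given a set of centers, the cost of a point is the $\ell$th power of its distance to the nearest center. The potential of a set of points is the sum of their costs. The least potential of the data with $k$ centers, assumed to be attained, is $\phi_k^*$. An optimal solution partitions the data into $k$ \emph{optimal clusters} $\mcA$, whose contributions to $\phi_k^*$ are written $\phi^*(\mcA)$.

\subsection{$D^\ell$ Sampling Algorithm}

The first center $c_1$ is a uniformly random data point. Let $\phi_i(\cdot)$ denote potentials with respect to $c_1,\dots,c_i$, and let $\phi_i$ be the total potential. Step $i+1$ selects $c_{i+1}=x$ with probability $\phi_i(x)/\phi_i$. For Euclidean $D$ and $\ell=2$, this is $k$-means++.

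Potentials never increase, and $\phi_i\ge\phi_i^*$. If the data occupy at most $t$ distinct locations, then $\phi_t=0$ and the run has ended by step $t$. We set all later potentials to $0$ and read $0/0$ as $0$.

\subsection{Existing Lemma Regarding $D^\ell$ Sampling}

Geometry enters the upper bounds only through the following fact. Let $r=5$ for Euclidean $k$-means and $r=4^\ell$ otherwise.

\begin{lemma}[{\citealp[Lemmas 3.1, 3.2 and Section 5]{AV07}; \citealp[Lemma 4.1]{MRS20}}]\label{lem:single}
For every optimal cluster $\mcA$, every $i\ge0$, and every history $c_1,\dots,c_i$ after which $c_{i+1}\in\mcA$ has positive probability,
\[
\E[\phi_{i+1}(\mcA)\mid c_1,\dots,c_i,\ c_{i+1}\in\mcA]\le r\phi^*(\mcA).
\]
\end{lemma}

The lemma allows $\mcA$ to contain earlier centers, and this will be essential.

\section{Main Results}\label{sec:results}

Throughout, $\Delta\ge0$ is an integer and $p=\Delta+1$. Below, $c>0$ denotes an absolute constant, and $C_\ell$ and the constants in $O(\cdot)$ depend only on $\ell$. Upper bounds hold for every dataset in every metric space. Lower bounds use Euclidean datasets and hold for every $\ell$. Define
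\[
L(k,p)=1+\ln\Bigl(1+\frac kp\Bigr),\qquad
R(K,p)=\begin{cases}K^{1/p}\Bigl(1+\dfrac{p^2}{\ln K}\Bigr),&p\le\ln K,\\[2mm] L(K,p),&p>\ln K.\end{cases}
\]
The worst-case expected ratio for fixed $k$ has order $L(k,p)$ \citep{MRS20,KN26}. The main theorem identifies $R(K,p)$ as the order for the whole curve.

\begin{theorem}\label{thm:curve}
Let $K\ge3$ and $Z=\max_{1\le k\le K}\phi_{k+\Delta}/\phi_k^*$. For every $\delta\in(0,1)$,
\[
\Prob\bigl(Z>C_\ell\,\delta^{-1/p}R(K,p)\bigr)\le\delta .
\]
Conversely, there is a dataset on which $Z\ge cR(K,p)$ with probability at least $1/5$. In particular, for $\Delta\ge1$ the worst-case value of $\E[Z]$ is $\Theta(R(K,p))$.
\end{theorem}

If $p=(\ln K)/u$ with $u\ge1$, then $R(K,p)/L(K,p)$ lies between $e^u/(3u^2)$ and $2e^u$. Thus order $\log K$ extra centers are both necessary and sufficient for the whole curve to satisfy the fixed-$k$ bound up to a constant. For proportional oversampling, no limit on $k$ is needed.

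\begin{corollary}\label{cor:beta}
For $\epsilon\in(0,1]$ let $S_d=\sup_{k\ge1}\phi_{\lceil(1+\epsilon)k\rceil+d}/\phi_k^*$. The worst-case value of $\E[S_d]$ is $\Theta(\epsilon^{-1/2})$ for $d=0$, and $\Theta(1+\ln(1/\epsilon))$ for $d=\lceil\ln(1/\epsilon)\rceil$.
\end{corollary}

The next theorem describes the upper tail at a single $k$. For $\delta\in(0,1)$, put
\[
j_*=\min\Bigl\{k,\Bigl\lceil\frac{p^2}{p+\ln(1/\delta)}\Bigr\rceil\Bigr\},\qquad
Q(k,p,\delta)=\delta^{-1/p}\Bigl(1+\frac{j_*}{p}\ln\frac{ek}{j_*}\Bigr).
\]

\begin{theorem}\label{thm:tail}
For all $k\ge1$ and $\delta\in(0,1)$,
\[
\Prob\bigl(\phi_{k+\Delta}>80\,r\,Q(k,p,\delta)\,\phi_k^*\bigr)\le\delta .
\]
Conversely, for $k\ge2$ and $\delta\le1/5$ there is a dataset on which $\phi_{k+\Delta}/\phi_k^*\ge cQ(k,p,\delta)$ with probability greater than $\delta$.
\end{theorem}

Appendix~\ref{app} checks that
\begin{equation}\label{eq:QL}
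Q(k,p,\delta)\le2\delta^{-1/p}L(k,p),\qquad Q(k,p,1/5)\ge L(k,p)/3 .
\end{equation}
Hence the ratio exceeds $160\,rL(k,p)\,x$ with probability at most $x^{-p}$, for every $x\ge1$. Its norm in $L^{\Delta+1/2}$ is therefore $O(L(k,p))$, the same order as the worst-case mean. The last bounded moment has a simple explicit estimate.

\begin{theorem}\label{thm:moment}
For all $k\ge1$,
\[
\E\bigl[\phi_{k+\Delta}^{\,\Delta+1}\bigr]\le\binom{k+\Delta}{k-1}(r\phi_k^*)^{\Delta+1}.
\]
For $k\ge2$ and any real $q>\Delta+1$, the quantity $\E[(\phi_{k+\Delta}/\phi_k^*)^q]$ is unbounded over datasets.
\end{theorem}

\begin{corollary}\label{cor:explicit}
Let $\beta>1$, $x>1$ and $g(\beta)=\beta^{\beta/(\beta-1)}/(\beta-1)$. With probability at least $1-1/(x^\beta-x)$,
\[
\phi_{\lceil\beta k\rceil}\le x\,r\,g(\beta)\,\phi_k^*\qquad\text{for all }k\ge1 .
\]
\end{corollary}

\begin{proof}
Let $t=\lceil\beta k\rceil$ and $p=t-k+1\ge(\beta-1)k+1$. For $k\ge2$ we have $\binom t{k-1}\le t^t/((k-1)^{k-1}p^p)=g(t/(k-1))^p$. This is at most $g(\beta)^p$, because $g(\beta)=\beta^{1/(\beta-1)}\cdot\beta/(\beta-1)$ is decreasing. For $k=1$ the binomial coefficient is $1\le g(\beta)^p$. By Theorem~\ref{thm:moment} and Markov's inequality, the bound fails at $k$ with probability at most $x^{-(\beta-1)k-1}$. Now sum over $k$.
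\end{proof}

\subsection{Comparisons to Existing Results}

With $\lceil16(k+\sqrt k)\rceil$ centers and $k$ fixed, \citet{ADK09} guarantee a factor $20$ with probability $0.03$. \citet{Wei16} lowers the factor to $9.137$ at the same probability. Corollary~\ref{cor:explicit} with $r=5$ and $\beta=16$ gives the factor $9$ for all $k$ simultaneously, with probability above $0.995$.

The expectation bounds of \citet{KN26} and \citet{Red26} have better constants than ours, and we do not improve them. Combined with Markov's inequality, however, they give only a ratio $O(L(k,p)/\delta)$ at failure probability $\delta$. Theorem~\ref{thm:tail} shows that this order is optimal for $\Delta=0$, and that in general $1/\delta$ can be replaced by $\delta^{-1/(\Delta+1)}$. For example, with $(1+\epsilon)k$ centers the optimal order $\log(1/\epsilon)$ holds with probability $1-e^{-\epsilon k}$.

Theorem~\ref{thm:curve} does not follow from Theorem~\ref{thm:tail} by a union bound, which loses a factor $\log K$ when $\Delta$ is constant. The proof removes this factor by using the fact that one dataset cannot be maximally hard for many values of $k$.

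\section{Proofs}\label{sec:proofs}

The central step is Lemma~\ref{lem:key}, which bounds the probability of a prescribed sequence of wasted samples. It is proved in Section~\ref{sec:key} and converted into a tail bound in Section~\ref{sec:tail}. Sections~\ref{sec:fixed} and~\ref{sec:curve} deduce the upper bounds, and Section~\ref{sec:lower} gives the lower bounds.

Fix $k$, an optimal $k$-clustering, and $t=k+\Delta$. We may assume that the data occupy more than $t$ locations, since otherwise $\phi_t=0$. Write $\rho(\mcA)=r\phi^*(\mcA)$ and $\rho=r\phi_k^*$. A cluster is \emph{covered} once one of its points has been selected. Let $\mcU_i$ be the family of uncovered clusters after step $i$. A step is a \emph{miss} if it selects a point of a covered cluster. The clusters of the misses up to step $i$, listed in order, form a word $\mu_i$ whose letters are optimal clusters. Its length is
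\begin{equation}\label{eq:count}
|\mu_i|=i-k+|\mcU_i| .
\end{equation}

For a word $w$, let $\rho(w)$ be the product of $\rho(\mcA)$ over its letters, with multiplicity. The sum of $\rho(w)$ over all words of length $m$ is $\rho^m$. Define $\pi_i(w)$ to be the same product, except that the \emph{first} occurrence of each cluster $\mcA$ that is covered after step $i$ contributes $\phi_i(\mcA)$ instead of $\rho(\mcA)$. Thus $\pi_0(w)=\rho(w)$, and the empty word has value $1$.

\begin{lemma}\label{lem:key}
Let $w$ and $v$ be words, $a>0$, $\gamma\ge0$, and $1\le s\le t$. Let $W_s\ge\dots\ge W_t\ge0$, where $W_i$ is determined by $c_1,\dots,c_i$, and suppose that $W_s\le\gamma$ whenever $|\mu_s|\le|w|$. Suppose also that for $s\le i<t$ and $\mcA\in\mcU_i$ there are numbers $W_i^{\mcA}\ge0$, determined by $c_1,\dots,c_i$, such that $W_{i+1}\le W_i^{\mcA}$ whenever $c_{i+1}\in\mcA$, and
\begin{equation}\label{eq:drift}
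\sum_{\mcA\in\mcU_i}\phi_i(\mcA)W_i^{\mcA}\le(\phi_i-a)W_i .
\end{equation}
Then
\[
\E\bigl[W_t\,\pi_t(v)\,\ind\{\mu_t=w\}\bigr]\le\gamma\,\frac{\rho(w)\rho(v)}{a^{|w|}}\exp\Bigl(a\sum_{i=1}^{s-1}\frac1{\phi_i^*}\Bigr).
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

\subsubsection{A single step}

Write $\E_{\mcA}$ for expectation given $c_1,\dots,c_i$ and the event $c_{i+1}\in\mcA$.

\begin{lemma}\label{lem:step}
For every word $w$ and every $i\ge0$:
\begin{enumerate}
\item[(a)] if $\mcA\in\mcU_i$, then $\E_{\mcA}[\pi_{i+1}(w)]\le\pi_i(w)$;
\item[(b)] if $\mcA\notin\mcU_i$, then $\phi_i(\mcA)\,\E_{\mcA}[\pi_{i+1}(w)]\le\pi_i(\mcA w)$, where $\mcA w$ is $w$ with the letter $\mcA$ prepended;
\item[(c)] $\E[\pi_i(w)]\le\rho(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
When $c_{i+1}\in\mcA$, the factors belonging to clusters $\mcB\ne\mcA$ do not increase. The product $\pi_{i+1}(w)$ contains $\phi_{i+1}(\mcA)$ at most once. By Lemma~\ref{lem:single}, $\E_{\mcA}[\pi_{i+1}(w)]$ is therefore at most the product obtained from $\pi_i(w)$ by letting every occurrence of $\mcA$ contribute $\rho(\mcA)$. If $\mcA$ is uncovered, that product is $\pi_i(w)$. If $\mcA$ is covered, multiplying it by $\phi_i(\mcA)$ gives $\pi_i(\mcA w)$. This proves (a) and (b). At a miss no factor increases, so by (a) the process $\pi_i(w)$ is a supermartingale. This gives (c).
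\end{proof}

\subsubsection{Induction over steps}

For $i<s$ set $W_i=W_i^{\mcA}=\gamma$. If $\mu_i$ is a prefix of $w$, write $w=\mu_iw_i$ and define
\[
F_i=W_i\,\pi_i(w_iv)\,a^{-|w_i|}.
\]
Otherwise set $F_i=0$, in which case all later values are $0$ as well. Then $F_0=\gamma\rho(w)\rho(v)a^{-|w|}$, and $F_t\ge W_t\pi_t(v)\ind\{\mu_t=w\}$. The inequalities $W_{i+1}\le W_i$ and $W_{i+1}\le W_i^{\mcA}$ remain valid for $i<s$ whenever $\mu_{i+1}$ is a prefix of $w$, by the assumption on $W_s$.

The first step is not a miss, so $\E[F_1]\le F_0$ by Lemma~\ref{lem:step}(a). For $i\ge1$, condition on a history for which $\mu_i$ is a prefix of $w$, and split $\E[F_{i+1}]$ into two parts.

\emph{Misses.} A miss contributes only if it falls in the first letter $\mcA$ of $w_i=\mcA w'$. By Lemma~\ref{lem:step}(b), its contribution is at most
\[
\frac{\phi_i(\mcA)}{\phi_i}\,W_i\,\E_{\mcA}[\pi_{i+1}(w'v)]\,a^{1-|w_i|}\le\frac a{\phi_i}F_i .
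\]

\emph{Other steps.} By Lemma~\ref{lem:step}(a), these contribute at most
\[
\pi_i(w_iv)\,a^{-|w_i|}\sum_{\mcA\in\mcU_i}\frac{\phi_i(\mcA)}{\phi_i}W_i^{\mcA}.
\]
This is at most $F_i$ for $i<s$. For $i\ge s$ it is at most $(1-a/\phi_i)F_i$, by \eqref{eq:drift}.

Adding the two parts gives $\E[F_{i+1}]\le\E[F_i]$ for $i\ge s$. For $1\le i<s$ it gives $\E[F_{i+1}]\le e^{a/\phi_i^*}\E[F_i]$, since $\phi_i\ge\phi_i^*$. The lemma follows by iterating. \qed

\subsection{A tail bound with free parameters}\label{sec:tail}

\begin{lemma}\label{lem:tail}
Let $y>0$, $1\le s\le k$, and $z_1,\dots,z_k\in(0,1]$. Put $\bar u_j=\min\{k,\,k-s+\Delta+j\}$. Then
\[
\Prob(\phi_t\ge4y)\le\Bigl(\frac{8\rho}y\Bigr)^p+\sum_{j=1}^k\Bigl(\frac{\rho}{z_jy}\Bigr)^{\Delta+j}\biggl[\binom{\bar u_j}{j}\exp\Bigl(y\sum_{i=1}^{s-1}\frac1{\phi_i^*}\Bigr)\biggr]^{z_j}.
\]
\end{lemma}

\begin{proof}
We may assume that $x=\rho/y\le1/8$. Call a cluster that is covered after step $t$ \emph{heavy} if $\phi_t(\mcA)\ge y/p$, and \emph{light} otherwise. If $\phi_t\ge4y$, then the uncovered clusters have total potential at least $y$, or the heavy ones have at least $y$, or the light ones have at least $2y$. We bound these three events in turn.

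\emph{Uncovered clusters.} Fix $j\ge1$ and let $z=z_j$. Let $G_i$ be the number of $j$-element families $\mcJ\subseteq\mcU_i$ with $\phi_i(\mcJ)\ge y$. Let $G_i^{\mcA}$ count those that do not contain $\mcA$. Then $G_i$ is non-increasing, and $G_{i+1}\le G_i^{\mcA}$ when $c_{i+1}\in\mcA$. Summing $\phi_i(\mcJ)$ over the counted families gives
\[
\sum_{\mcA\in\mcU_i}\phi_i(\mcA)\,(G_i-G_i^{\mcA})\ge yG_i .
\]
Take $W_i=G_i^z$ and $W_i^{\mcA}=(G_i^{\mcA})^z$. When $G_i>0$, concavity gives $W_i^{\mcA}\le W_i\bigl(1-z(G_i-G_i^{\mcA})/G_i\bigr)$. Hence \eqref{eq:drift} holds with $a=zy$, and it is trivial when $G_i=0$. By \eqref{eq:count}, $|\mu_s|\le\Delta+j$ implies $|\mcU_s|\le\bar u_j$, so for words of length $\Delta+j$ we may take $\gamma=\binom{\bar u_j}j^z$.

On the event that $|\mcU_t|=j$ and $\phi_t(\mcU_t)\ge y$, we have $W_t=1$ and $|\mu_t|=\Delta+j$. Apply Lemma~\ref{lem:key} with $v$ empty, and sum over all $w$ of length $\Delta+j$. This bounds the probability of the event by the $j$th term of the sum.

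\emph{Heavy clusters.} Fix a nonempty family $\mcJ$ of clusters, and let the word $v$ list each of them once. Take
\[
W_i=2^{|\mcJ\cap\mcU_i|}\,\ind\{\phi_i(\mcJ)\ge y\},
\]
with $W_i^{\mcA}=W_i/2$ for $\mcA\in\mcJ$ and $W_i^{\mcA}=W_i$ otherwise. The left side of \eqref{eq:drift} is
\[
\bigl(\phi_i(\mcU_i)-\tfrac12\phi_i(\mcJ\cap\mcU_i)\bigr)W_i\le\bigl(\phi_i-\tfrac12\phi_i(\mcJ)\bigr)W_i\le(\phi_i-y/2)W_i .
\]
So Lemma~\ref{lem:key} applies with $a=y/2$, starting step $1$, and $\gamma=2^{|\mcJ|}$. If $\mcJ$ is the family of heavy clusters and $\phi_t(\mcJ)\ge y$, then $W_t\pi_t(v)\ge(y/p)^{|\mcJ|}$. Also $|\mu_t|\ge\Delta$ always. Summing over $w$ and $\mcJ$, the probability of the second event is at most
\[
\sum_{m\ge\Delta}(2x)^m\sum_{\mcJ\ne\emptyset}\prod_{\mcA\in\mcJ}\frac{2p\rho(\mcA)}y
\le\frac43(2x)^\Delta\bigl(e^{2px}-1\bigr)\le\frac43\,p\,e^{p/4}(2x)^p\le(6x)^p .
\]

\emph{Light clusters.} Suppose their total potential is at least $2y$. After removing fewer than $p$ of them, the rest still have potential at least $y$. Choosing letters one at a time, we see that the sum of $\pi_t(w)$ over words of $p$ distinct letters is at least $y^p$. By Lemma~\ref{lem:step}(c), this sum has expectation at most $\rho^p$. So the third event has probability at most $x^p$.

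Finally, $(6x)^p+x^p\le(8x)^p$.
\end{proof}

\subsection{Upper bounds in Theorems~\ref{thm:tail} and~\ref{thm:moment}}\label{sec:fixed}

\emph{Theorem~\ref{thm:tail}.} Let $Q=Q(k,p,\delta)$. For $1\le j\le k$, write $m=\Delta+j$ and $\lambda_j=j\ln(ek/j)\ge\ln\binom kj$. Apply Lemma~\ref{lem:tail} with $s=1$, $y=20\rho Q$ and $z_j=m/(m+\lambda_j)$. Since $z_j\lambda_j\le m$, the $j$th term is at most $\bigl(e(1+\lambda_j/m)/(20Q)\bigr)^m$. Appendix~\ref{app} shows that
\begin{equation}\label{eq:Qmax}
\delta^{-1/m}(1+\lambda_j/m)\le2Q .
\end{equation}
The total is therefore at most $0.4\,\delta+\delta\sum_{m\ge1}(e/10)^m<\delta$. \qed

\medskip
\emph{Theorem~\ref{thm:moment}.} By \eqref{eq:count}, there are at least $p$ misses among steps $2,\dots,t+1$. Fix steps $h_1<\dots<h_p$ in this range and a word $w=\mcA_1\cdots\mcA_p$. For $i\le h_p$, let $\mathcal E_i$ be the event that the misses up to step $i$ are exactly the steps $h_\nu\le i$, with $c_{h_\nu}\in\mcA_\nu$. Let $w_i$ consist of the letters $\mcA_\nu$ with $h_\nu>i$, and set
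\[
F_i=\ind_{\mathcal E_i}\,\pi_i(w_i)\prod_{h_\nu\le i}\phi_{h_\nu-1}.
\]
If $i+1$ is not one of the $h_\nu$, then $\E[F_{i+1}]\le\E[F_i]$ by Lemma~\ref{lem:step}(a). If $i+1=h_\nu$, the new factor $\phi_i$ cancels the denominator of the sampling probability $\phi_i(\mcA_\nu)/\phi_i$, and Lemma~\ref{lem:step}(b) gives the same inequality. Since $\phi_t\le\phi_{h_\nu-1}$ for every $\nu$,
\[
\E\bigl[\phi_t^p\,\ind_{\mathcal E_{h_p}}\bigr]\le\E[F_{h_p}]\le F_0=\rho(w).
\]
As the steps and the word vary, the events $\mathcal E_{h_p}$ partition the sample space. Summing gives $\E[\phi_t^p]\le\binom tp\rho^p$, and $\binom tp=\binom t{k-1}$. \qed

\subsection{Upper bounds in Theorem~\ref{thm:curve} and Corollary~\ref{cor:beta}}\label{sec:curve}

Write $\kappa=\ln K\ge1$. If $p>\kappa$, apply Theorem~\ref{thm:tail} to each $k$ with failure probability $\delta/K$. The claim follows from \eqref{eq:QL} and $K^{1/p}\le e$.

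Now let $p\le\kappa$, and consider only those $k\le K$ with $\phi_k^*>0$. Put
\[
N=K/\delta,\qquad \Gamma=N^{1/(p(p+1))},\qquad \Lambda_q=N^{1/q}\Bigl(1+\frac{q^2}\kappa\Bigr)\quad\text{for }q\in\{p,p+1\}.
\]
Define \emph{leaders} $k_1<k_2<\cdots$ by setting $k_1=1$ and letting $k_{\nu+1}$ be the least $k$ with $\phi_k^*<\phi_{k_\nu}^*/\Gamma$. We will show that, for a large enough $C$ depending only on $r$ and for both values of $q$,
\begin{equation}\label{eq:leaders}
\sum_\nu\Prob\bigl(\phi_{k_\nu+q-1}\ge4C\Lambda_q\phi_{k_\nu}^*\bigr)\le\delta/2 .
\end{equation}
This suffices. Outside these events, each leader has ratio at most $4C\Lambda_p$. Any other $k$ has a leader $k_\nu<k$ with $\phi_{k_\nu}^*\le\Gamma\phi_k^*$, and relative to that leader it has one more spare center. Hence
\[
\phi_{k+\Delta}\le\phi_{k_\nu+p}\le4C\,\Gamma\Lambda_{p+1}\phi_k^*\le16C\Lambda_p\phi_k^* .
\]
Since $\Lambda_p=\delta^{-1/p}R(K,p)$, the theorem follows.

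To prove \eqref{eq:leaders}, let $h=p(p+1)\lceil3+\ln(5C)\rceil$, so that $\Gamma^h\ge5CN^3$. For each leader, apply Lemma~\ref{lem:tail} with $k=k_\nu$, with $q-1$ extra centers, and with
\[
y=C\Lambda_q\phi_{k_\nu}^*,\qquad s=s_\nu=k_{\max\{1,\nu-h\}},\qquad z_j=1/\min\{j,\kappa\}.
\]
For $i<s_\nu$ we have $\phi_i^*\ge\Gamma^h\phi_{k_\nu}^*$. Also $\Lambda_q\le N(1+4\kappa)\le5N^2$ and $K\le N$. Therefore $y\sum_{i<s_\nu}1/\phi_i^*\le1$.

Let $d_\nu=k_\nu-s_\nu$. Each gap between consecutive leaders is counted in at most $h$ of the $d_\nu$, so
\begin{equation}\label{eq:windows}
\sum_\nu(d_\nu+1)\le2hK .
\end{equation}
Write $m=q-1+j\ge j$, and note that $\bar u_j\le\min\{K,d_\nu+m\}$. The bracket in Lemma~\ref{lem:tail}, raised to the power $z_j$, is at most $e(d_\nu+m)$ if $j\le\kappa$, and at most $(eK^j)^{1/\kappa}\le e^{j+1}$ if $j>\kappa$. In both cases it is at most $e^{m+1}(d_\nu+1)$. Appendix~\ref{app} shows that
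\begin{equation}\label{eq:Lambda}
\min\{j,\kappa\}\,N^{1/m}\le8\Lambda_q .
\end{equation}
With $\theta=8er/C$, the $j$th term in Lemma~\ref{lem:tail} is thus at most $e(d_\nu+1)\theta^m/N$. The term before the sum is at most $\theta^q/N$.

Take $C$ large enough that $\theta\le1/2$. By \eqref{eq:windows} and $p(p+1)\le2^{p+1}$, the left side of \eqref{eq:leaders} is at most
\[
\delta\Bigl(\theta^q+2eh\sum_{m\ge q}\theta^m\Bigr)\le12h\theta^p\delta\le48\,\theta\,\lceil3+\ln(5C)\rceil\,\delta .
\]
This is at most $\delta/2$ once $C$ is large enough in terms of $r$, which proves the tail bound. For $p\ge2$, integrating it gives $\E[Z]=O(R(K,p))$. \qed

\medskip
\emph{Corollary~\ref{cor:beta}.} Group the values of $k$ according to $p=\lceil\epsilon k\rceil+d+1\ge d+2$. Group $p$ lies within $k\le K_p=\lceil2p/\epsilon\rceil\le3p/\epsilon$. The definition of $R$ and the inequality $\ln\kappa\le\kappa/2$ give $R(K,p)\le2K^{1/p}L(K,p)$. Hence
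\[
R(K_p,p)=O\bigl(\epsilon^{-1/p}\ln(e/\epsilon)\bigr).
\]
For $p\ge3$ this is $O(\epsilon^{-1/2})$, and $R(K_2,2)=O(\epsilon^{-1/2})$ directly from the definition. For $p\ge\ln(1/\epsilon)$ it is $O(\ln(e/\epsilon))$. So for both choices of $d$, the quantity $\bar R=\sup_{p\ge d+2}R(K_p,p)$ is at most a constant times the claimed order. Theorem~\ref{thm:curve} with $\delta=x^{-p}$ gives
\[
\Prob(S_d>C_\ell\bar Rx)\le\sum_{p\ge2}x^{-p}\le2x^{-2}\qquad(x\ge2),
\]
and therefore $\E[S_d]=O(\bar R)$. \qed

\subsection{Lower bounds}\label{sec:lower}

\subsubsection{The datasets}

Given a list of \emph{items} with positive weights, place at the $i$th standard basis vector a number of points proportional to the weight of item $i$. Place a much larger number of points at the origin. The first center is then at the origin with probability as close to $1$ as we wish.

Distinct basis vectors are at distance $\sqrt2>1$ from each other. So, once the origin is a center, the potential of an item is proportional to its weight until it is selected, and is $0$ afterwards. The algorithm therefore samples items without replacement in proportion to their weights. Equivalently, it selects them in the order in which independent exponential clocks ring, with the weights as rates. Moreover, $\phi_k^*$ is at most the total weight outside any $k-1$ items, in the same units.

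We allow real weights and assume that the first center is at the origin. Both simplifications are harmless, because the law of the order is continuous in the weights and all bounds below have slack in the probability and in the constant.

With $2t$ equal items, $\phi_t\ge\phi_1/2\ge\phi_k^*/2$ for every $k$. We call this the \emph{flat} dataset. It gives a ratio of at least $1/2$.

For $1\le j\le b$ and $m=\Delta+j$, a \emph{block} consists of $b$ \emph{main} items of weight $\omega$ and $2m$ \emph{decoys} of weight $1/(2m)$. The block \emph{fails} if at least $j$ main items remain when the $m$th decoy rings. In that case the $(b-j+1)$th main item to ring is preceded by at least $b-j+m=b+\Delta$ items of the block. So the first $b+\Delta$ selections from a failed block leave potential at least $j\omega$ in it. Selecting the $b$ main items would have left potential $1$.

\begin{lemma}\label{lem:block}
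(a) If $j=1$, a block fails with probability at least $(1+2\omega)^{-p}$.

(b) If $j<b$, $\sigma\in(0,1]$ and $\omega=\ln(b/j)/(4m\sigma)$, a block fails with probability at least $\sigma^m/4$.
\end{lemma}

\begin{proof}
Until $m$ decoys have rung, the remaining decoys have total rate at least $1/2$. For (a), it suffices that $p$ decoys ring before one specified main item, and the bound follows from memorylessness.

For (b), consider the time $4m\sigma$. The number of main items remaining is binomial with integer mean $j$. Such a mean is also a median, so this number is at least $j$ with probability at least $1/2$. Independently, the time of the $m$th decoy is stochastically at most $2T$, where $T$ is a sum of $m$ independent standard exponentials. A change of variables in the density of $T$, followed by Markov's inequality, gives
\[
\Prob(T\le2m\sigma)\ge\sigma^m\,\Prob(T\le2m)\ge\sigma^m/2 .\qedhere
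\]
\end{proof}

\subsubsection{One block: Theorems~\ref{thm:tail} and~\ref{thm:moment}}

Use one block with $b=k-1$. On failure, $\phi_{k+\Delta}/\phi_k^*\ge j\omega$. For $j=1$, the $q$th moment of the ratio is at least $\omega^q(1+2\omega)^{-p}$. This is unbounded in $\omega$ when $q>p$, which completes Theorem~\ref{thm:moment}.

For Theorem~\ref{thm:tail}, the bounds $j_*\le p$ and $k\le2b$ give
\[
Q\le3\delta^{-1/p}+\delta^{-1/p}\,\frac{j_*}p\max\Bigl\{0,\ln\frac b{j_*}\Bigr\}.
\]
It suffices to match each of the two terms up to a constant.

For the first term, use Lemma~\ref{lem:block}(a) with $1+2\omega=(5\delta/4)^{-1/p}$. The better of this dataset and the flat one gives a ratio of at least $\max\{\omega,1/2\}\ge\delta^{-1/p}/5$, with probability at least $5\delta/4$.

For the second term, assume $j_*<b$, and use Lemma~\ref{lem:block}(b) with $j=j_*$ and $\sigma=(5\delta)^{1/m}$. With probability at least $5\delta/4$, the ratio is at least $j_*\ln(b/j_*)/(4m\sigma)$. Here $m\le2p$. Also $\ln(1/\delta)(j_*-1)/(pm)\le1$ by the definition of $j_*$, so $1/\sigma\ge\delta^{-1/m}/5\ge\delta^{-1/p}/(5e)$. This matches the second term. \qed

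\subsubsection{Many blocks: Theorem~\ref{thm:curve} and Corollary~\ref{cor:beta}}

If $p>\kappa=\ln K$, use Theorem~\ref{thm:tail} with $k=K$ and $\delta=1/5$, together with \eqref{eq:QL}.

Let $p\le\kappa$. Take a block with $b\le K/2$, and let $B=b+2m$ be its number of items. Use
\[
G=1+\Bigl\lfloor\frac{K-1-b}B\Bigr\rfloor\ge\frac K{2B}
\]
copies of it, multiplying the weights in copy $\nu$ by $\eta^\nu$. The copies fail independently, with a probability that does not depend on $\eta$. As $\eta\to0$, with probability tending to $1$, each copy is exhausted before the next one is touched. For $k_\nu=1+(\nu-1)B+b\le K$ we have $\phi_{k_\nu}^*\le(1+o(1))\eta^\nu$. So the failure of any copy gives $Z\ge(1-o(1))j\omega$. If each copy fails with probability at least $1/(4G)$, then some copy fails with probability at least $1-e^{-1/4}>1/5$. We make two choices of block, one for each term of $R(K,p)$.

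First take $b=j=1$ and $1+2\omega=G^{1/p}$, and apply Lemma~\ref{lem:block}(a). If $\omega<1/2$, use the flat dataset instead. The ratio obtained is $\max\{\omega,1/2\}\ge G^{1/p}/4\ge K^{1/p}/24$, since $2B=4p+2\le6^p$. For $K<1000$ this is enough, because then $1+p^2/\kappa\le8$.

For $K\ge1000$, also take
\[
j=\lceil p^2/\kappa\rceil\le p,\qquad b=j\lceil e^{p/2}\rceil\le2\kappa\sqrt K\le K/2,\qquad\sigma=G^{-1/m},
\]
and apply Lemma~\ref{lem:block}(b). Since $p\le m\le2p$, we get $j\omega\ge jG^{1/m}/16$. Moreover, $2B\le4pe^{p/2}+8p\le15^p$ and $\kappa(j-1)/(pm)\le1$. Hence $G^{1/m}\ge K^{1/m}/15\ge K^{1/p}/(15e)$, and
\[
j\omega\ge\frac{K^{1/p}}{240e}\cdot\frac{p^2}\kappa .
\]
The better of the two choices proves the lower bound in Theorem~\ref{thm:curve}.

For Corollary~\ref{cor:beta} with $d=0$, note that $\lceil(1+\epsilon)k\rceil=k+1$ for all $k\le K=\lfloor1/\epsilon\rfloor$. Apply Theorem~\ref{thm:curve} with $p=2$, or use the flat dataset if $K<8$. For $d=\lceil\ln(1/\epsilon)\rceil$, choose a single $k\ge(d+2)/\epsilon$. Then $p=\lceil\epsilon k\rceil+d+1\le2\epsilon k$, and Theorem~\ref{thm:tail} with \eqref{eq:QL} gives $\E[S_d]=\Omega(1+\ln(1/\epsilon))$. \qed

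\section{Conclusion and Future Work}\label{sec:concl}

The number of extra centers in $D^\ell$ sampling is the number of extra bounded moments of its approximation ratio. As a consequence, a single run can be far from the optimal curve at some $k$, but logarithmically many extra centers remove this effect. With them, any rule that chooses $k$ from the observed curve inherits the fixed-$k$ guarantee up to a constant.

Some questions remain. The constants in Theorems~\ref{thm:curve} and~\ref{thm:tail} have not been optimized, and the balancing method of \citet{KN26} may reduce the factor $r$. We have shown that the $L^{\Delta+1/2}$ norm of the ratio is $O(L(k,p))$, but at the endpoint $L^{\Delta+1}$ we have proved only the larger bound of Theorem~\ref{thm:moment}. Finally, the datasets with many blocks use a very wide range of scales, and it would be useful to know the rate when that range is bounded.

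\appendix
\section{Proofs of Inequalities \eqref{eq:QL}, \eqref{eq:Qmax} and \eqref{eq:Lambda}}\label{app}

We use that $j\mapsto j\ln(ek/j)$ is increasing on $(0,k]$, and that $j_*\le\min\{k,p\}$.

\emph{Inequality \eqref{eq:QL}.} The quantity $(j_*/p)\ln(ek/j_*)$ is at most $1+\ln(k/p)$ if $p\le k$, and at most $1$ if $p>k$. Both bounds are at most $L(k,p)$, which gives the first inequality. Now let $\delta=1/5$. If $p\le k$, then $p/3\le j_*\le p$, so $Q\ge1+\frac13\ln(ek/p)\ge L(k,p)/3$. If $p>k$, then $L(k,p)\le2\le2Q$.

\emph{Inequality \eqref{eq:Qmax}.} For $j\le j_*$ it follows from $m\ge p$ and $\lambda_j\le\lambda_{j_*}$. Let $j>j_*$, and write $\xi=\ln(1/\delta)$ and $x=(j-1)/m\in[0,1]$. Then $j_*<k$, so $j_*\ge p^2/(p+\xi)$. We have
\[
\delta^{-1/m}=\delta^{-1/p}e^{-\xi x/p},\qquad\frac{\lambda_j}m\le\Bigl(\frac1p+x\Bigr)\ln\frac{ek}{j_*},\qquad xe^{-\xi x/p}\le\frac x{1+\xi x/p}\le\frac p{p+\xi}\le\frac{j_*}p .
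\]
Together with $1/p\le j_*/p$, these give $\delta^{-1/m}(1+\lambda_j/m)\le\delta^{-1/p}\bigl(1+2(j_*/p)\ln(ek/j_*)\bigr)\le2Q$.

\emph{Inequality \eqref{eq:Lambda}.} Since $N\ge e^\kappa$ and $1/q-1/m=(j-1)/(qm)$,
\[
\Lambda_qN^{-1/m}\ge\Bigl(1+\frac{q^2}\kappa\Bigr)\exp\Bigl(\frac{\kappa(j-1)}{qm}\Bigr).
\]
If $j-1\le q$, then $m\le2q$, and the right side is at least $(1+q^2/\kappa)\bigl(1+\kappa(j-1)/(2q^2)\bigr)\ge j/2$. If $j-1>q$, then $(j-1)/m\ge1/2$, and the right side is at least $(q^2/\kappa)\cdot\frac12\bigl(\kappa/(2q)\bigr)^2=\kappa/8$. \qed

\end{document}
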